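\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}
\newcommand{\Ra}{\mathfrak{R}_{\alpha}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\Large\textsc{The Exact Modulus of Continuity for Asymptotic Normality of Minimum Pseudodistance Estimators}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Minimum R\'enyi pseudodistance estimators are known to be asymptotically normal when the criterion is smooth or Lipschitz in the parameter. We determine how much continuity is needed in models which are regular in quadratic mean. The answer is the convergence of an explicit series, which depends on the dimension $k$ of the parameter. For $k\geq3$ the modulus of continuity $(\ln\ln(1/s))^{-a}$ suffices if and only if $a>1$. For $k=2$ the same holds with $\ln\ln$ replaced by $\log^{*}$, and for $k=1$ every modulus suffices. When the series converges, we obtain asymptotic normality and the almost sure rate $(\ln\ln n/n)^{1/2}$. When it diverges, we construct a regular model in which the estimator is not $\sqrt n$-consistent. All orders $\alpha\geq0$ are covered, including maximum likelihood. Location and regression models are treated as examples.
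\end{abstract}

\section{Introduction}

Broniatowski, Toma and Vajda (2011) studied the estimators which minimize the R\'enyi pseudodistance $\Ra$ between a parametric model and the data. These $\min\Ra$-estimators require no smoothing and reduce to maximum likelihood at $\alpha=0$. They also occur in Windham (1995), Jones et al. (2001) and Fujisawa and Eguchi (2008). Theorem 4 of Broniatowski, Toma and Vajda (2011) gives a local maximum of the criterion within distance $n^{-1/3}$ of the true parameter, and normal limits for the maximizer and for the maximal value. It assumes a common support and three dominated derivatives. The extension of Castilla, Jaenada and Pardo (2022) to non identically distributed data also uses three derivatives.

Weaker conditions are available from the general theory of $M$-estimators. Theorems 5.23 and 5.39 of van der Vaart (1998) use a Lipschitz condition with a square integrable coefficient. Ju\'arez and Schucany (2006) applied the first of them to density power divergences. For maximum likelihood with a real parameter, Le Cam (1970) showed that conditions in quadratic mean can replace pointwise derivatives. In dimension $k$, Ibragimov and Has'minskii (1981) work with moments of order greater than $k$. Chaining with Bernstein's inequality, as in Birg\'e and Massart (1998), allows a rougher modulus of continuity $\omega$, and leads to conditions of the Dini type $\int_0\omega(s)\dd s/s<\infty$. To our knowledge, the weakest sufficient modulus has not been identified, even for maximum likelihood.

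We identify it here. Put $N_0=4$ and
\begin{equation}\label{N}
N_{j+1}=2^{N_j}\quad\text{if }k=2,\qquad\qquad N_{j+1}=N_j^2\quad\text{if }k\geq3.
\end{equation}
For $k\geq2$ and every $\alpha\geq0$, the maximizer of the criterion near the true parameter is asymptotically normal in all regular models with modulus $\omega$ \emph{if and only if}
\begin{equation}\label{series}
\sum_{j\geq0}\omega(1/N_j)<\infty .
\end{equation}
For $k=1$ there is no restriction on $\omega$; for $\alpha=0$ this case is essentially Le Cam's. Sufficiency is derived from a general theorem which contains Theorem 4 of Broniatowski, Toma and Vajda (2011) as well as the Lipschitz case. It assumes no pointwise derivative and, for $\alpha>0$, no common support. It also replaces the almost sure rate $n^{-1/3}$ for some local maximum by the rate $(\ln\ln n/n)^{1/2}$ for every maximizer over a fixed neighborhood.

The proofs use chaining with truncation (Ossiander (1987)), a remainder bound of the form proposed by Pollard (1985), and Le Cam's expansion of square roots of densities. The additional ingredient is a counting argument. Between the scales $1/N_j$ and $1/N_{j+1}$, only a bounded number of observations can have a large increment along the same chain. The counterexample shows that one observation for every second such range can indeed contribute.

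The paper is arranged in the following way. Section 2 defines the estimators, the moduli and the regular models. Section 3 proves the limit properties and compares the hypotheses with earlier ones. Section 4 proves that (\ref{series}) is necessary. Section 5 deals with location and regression models.

\section{Estimators, moduli and regular models}

Let $p_\theta$, $\theta\in\Theta\subset\mathbb{R}^k$, be densities with respect to a $\sigma$-finite measure $\lambda$ on $\mathbb{R}^d$. The observations $X_1,X_2,\dots$ are i.i.d. with law $P=P_{\theta_0}$, where $\theta_0$ is interior to $\Theta$, and $P_n$ is the empirical measure. We write $Pf=\int f\dd P$ and $P[f;A]=\int_Af\dd P$. The norm $\|\cdot\|$ is the maximum norm, and $B_\delta=[-\delta,\delta]^k$. The letters $c,C,K$ denote positive constants whose values may change.

Fix $\alpha\geq0$ with $\int p_\theta^{1+\alpha}\dd\lambda<\infty$, and put $\gamma=\alpha/(1+\alpha)$. The $\min\Ra$-estimator maximizes $\theta\mapsto P_nh(\cdot,\theta)$, where
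\[
h(x,\theta)=\frac{p_\theta^\alpha(x)}{C_\alpha(\theta)},\qquad C_\alpha(\theta)=\Big(\int p_\theta^{1+\alpha}\dd\lambda\Big)^{\gamma}
\]
for $\alpha>0$, and $h(x,\theta)=\ln p_\theta(x)$ for $\alpha=0$. We abbreviate $h_t=h(\cdot,\theta_0+t)$. Throughout, $t\mapsto h_t(x)$ is assumed finite and continuous on a fixed cube $B_{\delta_0}$ for $P$-almost all $x$.

\begin{definition}
A modulus is a bounded nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(s)/s$ is nonincreasing; we set $\omega(0)=0$. It is $k$-admissible if $k=1$, or if $k\geq2$ and (\ref{series}) holds.
\end{definition}

Every modulus satisfies
\begin{equation}\label{conc}
\omega(s)\geq\omega(a)\min(1,s/a),\qquad s,a>0.
\end{equation}
The H\"older moduli $\min(1,s^\beta)$, $0<\beta\leq1$, are admissible in all dimensions. For $k\geq3$, condition (\ref{series}) is equivalent to
\[
\int_0^{1/2}\frac{\omega(s)}{s\ln(1/s)}\,\dd s<\infty ,
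\]
so a modulus of order $(\ln\ln(1/s))^{-a}$ is admissible exactly when $a>1$. For $k=2$ the same is true of the order $(\log^*(1/s))^{-a}$. Here $\log^*y$ is the number of binary logarithms needed to bring $y$ below $1$.

\begin{definition}
A family of functions $(m_t)_{t\in B_{\delta_0}}$ satisfies $(C_\omega)$ if there are a constant $K$ and a function $L\geq1$ with $PL^2<\infty$ such that, outside a $P$-null set,
\begin{equation}\label{C}
|m_s-m_t|\leq K(1+L\delta)^2\,\omega(L\|s-t\|)\qquad\text{for all }\delta\leq\delta_0,\ s,t\in B_\delta .
\end{equation}
The model has modulus $\omega$ if $(h_t)$ satisfies $(C_\omega)$.
\end{definition}

The simplest instance is $|h_s-h_t|\leq\omega(\|s-t\|)$. The Lipschitz condition $|h_s-h_t|\leq L\|s-t\|$ is another, because
\begin{equation}\label{lip}
L\|s-t\|\leq2(1+L\delta)\min(1,L\|s-t\|),\qquad s,t\in B_\delta .
\end{equation}

The pseudodistance $\Ra$ is a multiple of a R\'enyi divergence between escort distributions (see Kumar and Sundaresan (2015)). We therefore state regularity in terms of the square roots of the escort densities,
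\[
g_\theta=\Big(p_\theta^{1+\alpha}\Big/\int p_\theta^{1+\alpha}\dd\lambda\Big)^{1/2}.
\]

\begin{definition}
The model is $\alpha$-regular at $\theta_0$ if $\theta\mapsto g_\theta\in\mathbb{L}_2(\lambda)$ is Lipschitz near $\theta_0$ and
\begin{equation}\label{dqm}
\int\big(g_{\theta_0+t}-g_{\theta_0}-\tfrac12t^\top\ell\,g_{\theta_0}\big)^2\dd\lambda=o(\|t\|^2)
\end{equation}
for a function $\ell$ such that $J=\int\ell\ell^\top g_{\theta_0}^2\dd\lambda$ is finite and nonsingular. When $\alpha>0$ we also require $p_{\theta_0}$ to be bounded.
\end{definition}

A model which is continuously differentiable in quadratic mean, with nonsingular Fisher information, is $0$-regular. A $0$-regular model with uniformly bounded densities is $\alpha$-regular for every $\alpha$. To see this, compose $\sqrt{p_\theta}$ with $y\mapsto y^{1+\alpha}$, whose derivative is continuous and bounded on bounded sets. Then $\ell$ is $1+\alpha$ times the usual score, minus a constant.

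\section{Limit properties of $\min\Ra$-estimators}

\subsection{General conditions}

We work with a majorant $m_t$ of $h_t-h_0$, which will allow the densities to vanish. Assume that there are measurable functions $m_t$, $t\in B_{\delta_0}$, continuous in $t$ and with $m_0=0$, a vector function $\psi\in\mathbb{L}_2(P)$ with $P\psi=0$, and a positive definite matrix $S$, with the following properties.

\begin{enumerate}
\item[(A1)] The family $(m_t)$ satisfies $(C_\omega)$ with a $k$-admissible $\omega$ and a function $L$.
\item[(A2)] The difference $d_t=m_t-(h_t-h_0)$ is nonnegative, and
\[
P\min(1,d_t)=o(\|t\|^2),\qquad Pm_t=-\tfrac12t^\top St+o(\|t\|^2).
\]
\item[(A3)] For $\delta\leq\delta_0$ and $s,t\in B_\delta$, we have $P[(m_s-m_t)^2;L\delta\leq1]\leq K\|s-t\|^2$. Moreover, $r_t=m_t-t^\top\psi$ satisfies
\[
\sup_{t\in B_\delta}P[r_t^2;L\delta\leq1]=o(\delta^2)\qquad\text{as }\delta\downarrow0 .
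\]
\end{enumerate}

These conditions are preserved when $L$ is replaced by a larger square integrable function. We may thus assume $L\geq\|\psi\|_1$, the sum of the absolute values of the coordinates of $\psi$. By (\ref{conc}) and (\ref{lip}), the family $(r_t)$ then satisfies $(C_\omega)$. It also satisfies the first inequality of (A3).

\subsection{Uniform bounds for the remainder}

\begin{lemma}\label{chain}
Let $\omega$ be $k$-admissible and $K,\eps>0$. There are $\kappa\in(0,1]$ and a function $\rho$, with $\rho(\eta)\to0$ as $\eta\downarrow0$, such that the following holds for every $m$. If $f_1,\dots,f_m$ are independent continuous random functions on $B_1$ with $f_i(0)=0$ and, for all $u,v$,
\[
|f_i(u)-f_i(v)|\leq\omega(\kappa\|u-v\|),\qquad\sum_{i}E(f_i(u)-f_i(v))^2\leq\min(\eta,K\|u-v\|^2),
\]
then
\[
\Pr\Big(\sup_{u\in B_1}\Big|\sum_i\big(f_i(u)-Ef_i(u)\big)\Big|>\eps\Big)\leq\rho(\eta).
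\]
\end{lemma}

\textit{Proof.} Put $q=3k+1$ and choose $\tau>0$ with $(4k+2q)\tau\leq\eps/3$. If $k=1$, take $\kappa=1$. If $k\geq2$, then $\omega(0+)=0$, and by dominated convergence we can choose $\kappa$ with $q\sum_j\omega(\kappa/N_j)\leq\eps/3$.

By continuity it suffices to consider $u\in(-1,1)^k$. Let $\pi_lu$ be obtained by rounding each coordinate of $u$ toward zero to a multiple of $2^{-l}$. Then $\pi_0u=0$, and $\pi_lu$ determines $\pi_{l'}u$ for $l'\leq l$. The range $T_l$ of $\pi_l$ has at most $2^{k(l+1)}$ points. For $l\geq1$ put
\[
D_{il}(u)=f_i(\pi_lu)-f_i(\pi_{l-1}u),\qquad\tau_l=\tau l^{-2},\qquad a_l=\tau_l^{-2}\min(\eta,K4^{-l}).
\]
Call $D_{il}(u)$ \emph{large} if its absolute value exceeds $\tau_l$. Write $D_{il}=D'_{il}+D''_{il}$, where $D''_{il}=D_{il}\mathbf{1}\{|D_{il}|>\tau_l\}$. We have
\[
\sum_iED_{il}^2\leq\tau_l^2a_l,\qquad\sum_i\Pr(D_{il}\text{ is large})\leq a_l,\qquad\sum_iE|D''_{il}|\leq\tau_la_l .
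\]
Note that $a_l\leq Cl^44^{-l}$ with $C$ independent of $\eta$, and that each $a_l$ tends to $0$ with $\eta$. In particular, for small $\eta$ and all $u$,
\begin{equation}\label{means}
\sum_{l}\sum_i|ED''_{il}(u)|\leq\sum_l\tau_la_l\leq\eps/3 .
\end{equation}

Consider the small increments. By Bennett's (1962) inequality, a sum of independent centered variables, bounded by $b$ and with total variance at most $v$, exceeds $x$ in absolute value with probability at most $2(ev/(bx))^{x/b}$. Take $b=2\tau_l$ and $x=2k\tau_l$. Outside an event of probability at most $2\sum_l|T_l|a_l^k$, we obtain for all $u$
\begin{equation}\label{small}
\sum_l\Big|\sum_i\big(D'_{il}(u)-ED'_{il}(u)\big)\Big|\leq2k\sum_l\tau_l\leq4k\tau .
\end{equation}
Since $|T_l|a_l^k\leq Cl^{4k}2^{-kl}$, this probability tends to $0$ with $\eta$.

Consider now the large increments. If $k=1$, the probability that there is any is at most $\sum_l|T_l|a_l$, which tends to $0$ with $\eta$. Let $k\geq2$, and put $l_j=\log_2N_j$ and $I_j=\{l:l_j<l\leq l_{j+1}\}$. Then
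\begin{equation}\label{blocks}
\sum_{l\in I_j}|T_l|a_l\leq CN_j^{3k},\qquad\sum_{l\in I_j}a_l\leq C/N_j .
\end{equation}
Indeed, the first sum is at most $Cl_{j+1}^5=CN_j^5$ for $k=2$, and at most $C2^{kl_{j+1}}=CN_j^{2k}$ for $k\geq3$.

Let $F_j$ be the event that, for some $u$, at least $q+1$ different indices $i$ have a large increment $D_{il}(u)$ with $l\in I_j$. Select one such level for each of $q+1$ indices, and let $l$ be the largest of the selected levels. The point $\pi_lu\in T_l$ determines the arguments of all the selected increments. Increments with different indices $i$ are independent, so a union bound gives
\[
\Pr(F_j)\leq\Big(\sum_{l\in I_j}|T_l|a_l\Big)\Big(\sum_{l\in I_j}a_l\Big)^q .
\]
The right side is at most $C/N_j$ by (\ref{blocks}), and it tends to $0$ with $\eta$ for fixed $j$. Hence its sum over $j$ tends to $0$. So does the bound $\sum_{l\leq l_0}|T_l|a_l$ for the probability of a large increment at a level $l\leq l_0$.

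Suppose that none of these events occurs. For given $u$ and $j$, the sum $\sum_{l\in I_j}D''_{il}(u)$ vanishes for all but at most $q$ indices $i$. For each of these indices, telescoping gives
\[
\Big|\sum_{l\in I_j}D''_{il}(u)\Big|\leq|f_i(\pi_{l_{j+1}}u)-f_i(\pi_{l_j}u)|+\sum_{l\in I_j}\tau_l\leq\omega(\kappa/N_j)+\sum_{l\in I_j}\tau_l .
\]
The total over $i$ and $j$ is at most $\eps/3+2q\tau$. Together with (\ref{means}) and (\ref{small}), this bounds the centered sum at $\pi_{l_j}u$ by $\eps$ for every $j$. For $k=1$ the same bound holds at every $\pi_lu$. Since $f_i$ and $Ef_i$ are continuous, the bound holds at $u$. \hfill$\square$

\medskip
Put $Z_n(t)=\sum_{i=1}^n(r_t(X_i)-Pr_t)$.

\begin{lemma}\label{rem}
Assume (A1) and (A3). For every $\eps>0$ there is $\delta_1>0$ such that the events
\[
\Omega_n(W)=\big\{|Z_n(t)|\leq\eps(W+n\|t\|^2)\text{ for all }t\in B_{\delta_1}\big\}
\]
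satisfy $\liminf_n\Pr(\Omega_n(W))\geq1-2e^{-W}$ for all $W\geq1$. Moreover, almost surely $\Omega_n(3\ln\ln n)$ occurs for all large $n$.
\end{lemma}

\textit{Proof.} It suffices to prove this with $88\eps$ in place of $\eps$. Let $K$ be a constant for which $(r_t)$ satisfies (\ref{C}) and the first inequality of (A3). Take $\kappa$ from Lemma \ref{chain} for the modulus $4K\omega$. All radii $\delta,\delta_1$ below are negative integer powers of $2$. On $B_\delta$ write $Z_n=Z'_{n,\delta}+Z''_{n,\delta}$, where the two terms are the centered sums of $r_t\mathbf{1}\{L\delta\leq\kappa\}$ and $r_t\mathbf{1}\{L\delta>\kappa\}$. Let $|\cdot|_\delta$ be the supremum norm on $B_\delta$.

On $\{L\delta>\kappa\}$, (\ref{C}) gives $|r_t|\leq C_\kappa L^2\delta^2$ for $t\in B_\delta$. Hence, for $\delta\leq\delta_1$,
\[
|Z''_{n,\delta}|_\delta\leq C_\kappa n\delta^2\,(P_n+P)[L^2;L>\kappa/\delta_1].
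\]
If $\delta_1$ is small, the strong law shows that almost surely, for all large $n$,
\begin{equation}\label{tail}
|Z''_{n,\delta}|_\delta\leq\eps n\delta^2\qquad\text{for all }\delta\leq\delta_1 .
\end{equation}

For $m\leq\delta^{-2}$, the functions $f_i(u)=r_{\delta u}(X_i)\mathbf{1}\{L(X_i)\delta\leq\kappa\}$, $i\leq m$, satisfy the hypotheses of Lemma \ref{chain}. By (A3) we may take $\eta=\eta(\delta)\to0$. Put $Y=\max_{m\leq\delta^{-2}}|Z'_{m,\delta}|_\delta$. Etemadi's (1985) maximal inequality gives
\[
\rho_\delta:=\Pr(Y>3\eps)\leq3\max_{m\leq\delta^{-2}}\Pr(|Z'_{m,\delta}|_\delta>\eps)\to0\qquad\text{as }\delta\to0 .
\]
The centered summands have norm at most $U=8K\sup\omega$. Stopping when the norm of the partial sum first exceeds $y$, we get $\Pr(Y>y+U+3\eps)\leq\rho_\delta\Pr(Y>y)$. Therefore
\[
Ee^{Y/\eps}\leq e^3\sum_{l\geq0}\big(\rho_\delta e^{3+U/\eps}\big)^l\leq e^4
\]
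for all $\delta\leq\delta_1$, after decreasing $\delta_1$. Divide $w\delta^{-2}$ observations into $w$ groups of size $\delta^{-2}$. The triangle inequality and Markov's inequality give, for every integer $w\geq1$,
\begin{equation}\label{groups}
\Pr\Big(\max_{m\leq w\delta^{-2}}|Z'_{m,\delta}|_\delta>5\eps w\Big)\leq e^{-w}.
\end{equation}

Let $\bar n\delta_1^2\geq W\geq1$. Apply (\ref{groups}) with $w=\lceil\bar n\delta^2\rceil\leq2\bar n\delta^2$ to all $\delta\leq\delta_1$ such that $\bar n\delta^2\geq W$. The exceptional probabilities add up to at most $\sum_{a\geq0}e^{-4^aW}\leq2e^{-W}$. Each $t\in B_{\delta_1}$ lies in one of these cubes $B_\delta$ with $\bar n\delta^2\leq4\max(W,\bar n\|t\|^2)$. Outside the exceptional events, for every $n\in[\bar n/2,\bar n]$ for which (\ref{tail}) holds,
\[
|Z_n(t)|\leq11\eps\bar n\delta^2\leq88\eps(W+n\|t\|^2).
\]
The choice $\bar n=n$ proves the first assertion. The choice $\bar n=2^a$, $W=2\ln a$ and the Borel--Cantelli lemma prove the second. \hfill$\square$

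\subsection{Consistency and asymptotic normality}

Put $\Delta_n=\sqrt nP_n\psi$ and $M=P\psi\psi^\top$.

\begin{theorem}\label{main}
Assume (A1)--(A3). For every sufficiently small $\delta_1>0$, any measurable maximizer $\widehat\theta_n$ of $P_nh(\cdot,\theta)$ over $\theta_0+B_{\delta_1}$ has the following properties.
\begin{enumerate}
\item[(a)] Almost surely, $\|\widehat\theta_n-\theta_0\|=O\big((\ln\ln n/n)^{1/2}\big)$.
\item[(b)] $\sqrt n(\widehat\theta_n-\theta_0)=S^{-1}\Delta_n+o_P(1)$, which converges in distribution to $\mathcal{N}(0,S^{-1}MS^{-1})$.
\item[(c)] The maximal value $\widehat R_\alpha=P_nh(\cdot,\widehat\theta_n)$ satisfies
\[
n(\widehat R_\alpha-P_nh_0)=\tfrac12\Delta_n^\top S^{-1}\Delta_n+o_P(1).
\]
In particular, if $Ph_0^2<\infty$, then $\sqrt n(\widehat R_\alpha-Ph_0)$ converges in distribution to $\mathcal{N}(0,Ph_0^2-(Ph_0)^2)$.
\end{enumerate}
\end{theorem}

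\textit{Proof.} (a) Put $\Lambda_n(u)=nP_n(h_{u/\sqrt n}-h_0)$ and $\widehat u=\sqrt n(\widehat\theta_n-\theta_0)$. With $t=u/\sqrt n$,
\begin{equation}\label{exp}
\Lambda_n(u)=u^\top\Delta_n+nPm_t+Z_n(t)-nP_nd_t .
\end{equation}
Choose $c>0$ such that $Pm_t\leq-2c\|t\|^2$ near $0$. Let $\delta_1$ be so small that this holds on $B_{\delta_1}$ and that Lemma \ref{rem} applies with $\eps=c$. Since $\Lambda_n(\widehat u)\geq0$ and $d_t\geq0$, on $\Omega_n(W)$ we have
\begin{equation}\label{rate}
c\|\widehat u\|^2\leq k\|\widehat u\|\,\|\Delta_n\|+cW .
\end{equation}
Take $W=3\ln\ln n$ and apply the law of the iterated logarithm to $\Delta_n$.

(b) With $W$ fixed and large, (\ref{rate}) shows that $\widehat u=O_P(1)$. In Lemma \ref{rem} we may choose $W$ large and then $\eps$ small. Hence $Z_n(u/\sqrt n)\to0$ in probability, uniformly on bounded sets of $u$. Put
\[
\Gamma_n(u)=u^\top\Delta_n-\tfrac12u^\top Su,\qquad u^*=S^{-1}\Delta_n ,
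\]
so that $\Gamma_n(u^*)-\Gamma_n(u)=\frac12(u-u^*)^\top S(u-u^*)$. From (\ref{exp}) we obtain $\Lambda_n(\widehat u)\leq\Gamma_n(\widehat u)+o_P(1)$.

For fixed $u$, we have $E\min(1,nP_nd_t)\leq nP\min(1,d_t)\to0$. Thus $\Lambda_n(u)=\Gamma_n(u)+o_P(1)$, and $\Lambda_n(\widehat u)\geq\max_{u\in F}\Gamma_n(u)-o_P(1)$ for every finite set $F$. Since $u^*$ is tight, we may take for $F$ a fine grid in a large cube and conclude that
\[
\Gamma_n(u^*)-o_P(1)\leq\Lambda_n(\widehat u)\leq\Gamma_n(\widehat u)+o_P(1).
\]
This forces $\widehat u-u^*\to0$ in probability.

(c) The last display also gives $\Lambda_n(\widehat u)=\Gamma_n(u^*)+o_P(1)$, which is the stated expansion. The central limit theorem for $P_nh_0$ completes the proof. \hfill$\square$

\medskip
A maximizer over all of $\Theta$ satisfies (b) and (c) whenever it is consistent, and (a) whenever it is strongly consistent.

\subsection{Regular models}

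In a regular model, only the modulus has to be checked.

\begin{theorem}\label{reg}
Let $\alpha\geq0$. If the model is $\alpha$-regular at $\theta_0$ and has a $k$-admissible modulus, then (A1)--(A3) hold, and so do the conclusions of Theorem \ref{main}. For $\alpha>0$,
\[
\psi=\gamma h_0\ell,\qquad S=\gamma(1-\gamma)RJ,\qquad\text{where }R=\Big(\int p_{\theta_0}^{1+\alpha}\dd\lambda\Big)^{1/(1+\alpha)}.
\]
For $\alpha=0$, $\psi=\ell$ and $S=J$.
\end{theorem}

\textit{Proof.} Let $Q$ be the probability measure with density $g_{\theta_0}^2$, which is equivalent to $P$. On $\{g_{\theta_0}>0\}$ put $w_t=g_{\theta_0+t}/g_{\theta_0}-1$. After decreasing $\delta_0$, regularity gives
\begin{equation}\label{w}
Q(w_s-w_t)^2\leq C\|s-t\|^2,\qquad Q(w_t-\tfrac12t^\top\ell)^2=o(\|t\|^2).
\end{equation}
Thus $w_t\to0$ in $Q$-probability, and $w_t^2/\|t\|^2$ is uniformly integrable along every sequence $t\to0$. Consequently
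\begin{equation}\label{ui}
Q[w_t^2e(w_t)]=o(\|t\|^2)\quad\text{if $e$ is bounded and $e(w)\to0$ as $w\to0$.}
\end{equation}
By (\ref{dqm}), the integral of $g_{\theta_0+t}^2$ over $\{g_{\theta_0}=0\}$ is $o(\|t\|^2)$. Hence $Q(1+w_t)^2=1+o(\|t\|^2)$, and
\begin{equation}\label{mom}
Qw_t^2=\tfrac14t^\top Jt+o(\|t\|^2),\qquad Qw_t=-\tfrac18t^\top Jt+o(\|t\|^2),\qquad Q\ell=0 .
\end{equation}

For $\alpha>0$ we have $h(\cdot,\theta)=g_\theta^{2\gamma}$, and we put $a=h_0$ and $F(w)=(1+w)^{2\gamma}-1$. For $\alpha=0$ we put $a=1$ and $F(w)=2\ln(1+w)$; here $R=1$. In both cases $a$ is bounded, $a\,\dd P=R\,\dd Q$, and $h_t-h_0=aF(w_t)$. Define
\[
G(w)=F\big(\max(w,-\tfrac12)\big),\qquad m_t=aG(w_t),\qquad\psi=\tfrac12aF'(0)\ell .
\]
Then $\psi\in\mathbb{L}_2(P)$ and $P\psi=0$. Since $m_t=\max\{h_t-h_0,aF(-\frac12)\}$, we have $|m_s-m_t|\leq|h_s-h_t|$. This proves (A1).

Next, $0\leq\min(1,d_t)\leq a\mathbf{1}\{w_t<-\frac12\}$. The $P$-integral of this bound is $R\,Q(w_t<-\frac12)$, which is $o(\|t\|^2)$ by (\ref{ui}). Because $2\gamma<2$, on $[-1,\infty)$ we can write $G(w)=F'(0)w+\frac12F''(0)w^2+w^2e(w)$ with $e$ as in (\ref{ui}). Then (\ref{mom}) gives
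\[
Pm_t=\frac R8\big(F''(0)-F'(0)\big)t^\top Jt+o(\|t\|^2)=-\tfrac12t^\top St+o(\|t\|^2).
\]
This proves (A2).

For (A3), we claim that
\begin{equation}\label{G}
a\big(G(w_s)-G(w_t)\big)^2\leq C(w_s-w_t)^2\qquad\text{on }\{L\delta\leq1\},\ \text{for }s,t\in B_\delta .
\end{equation}
If $\alpha\leq1$, then $G$ is Lipschitz and the claim is clear. If $\alpha>1$, then $0<4\gamma-2<2\gamma$. For almost every $w$ between $w_s$ and $w_t$,
\[
aG'(w)^2\leq4h_0\max\{1,(1+w)^{2\gamma}\}\leq4\max(h_0,h_s,h_t).
\]
The right side is bounded on $\{L\delta\leq1\}$ by (\ref{C}), so the claim holds. Since $a\,\dd P=R\,\dd Q$, the first part of (A3) follows from (\ref{G}) and (\ref{w}). Finally, use Taylor's formula when $|w_t|\leq\frac12$, and (\ref{G}) with $s=0$ otherwise. On $\{L\delta\leq1\}$ this yields
\[
a\big(G(w_t)-F'(0)w_t\big)^2\leq Cw_t^2\min(1,w_t^2).
\]
Together with (\ref{w}) and (\ref{ui}), this proves the second part of (A3). \hfill$\square$

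\subsection{Comparison with earlier conditions}

In this subsection $m_t=h_t-h_0$.

\medskip
\textit{(a) Dominated derivatives.} Assume the conditions of Theorem 4 of Broniatowski, Toma and Vajda (2011), including the nonsingularity of their matrix $S$. Let $\psi$ be the gradient of $h$ at $\theta_0$. Let $H$ be an integrable bound for the sum of the absolute values of the second derivatives, and put $L=1+\sqrt H+\|\psi\|_1$. On $B_\delta$,
\[
|r_s-r_t|\leq H\delta\|s-t\|,\qquad|m_s-m_t|\leq(1+L\delta)L\|s-t\| .
\]
By (\ref{lip}), (A1) holds with $\omega(s)=\min(1,s)$. Taylor's formula gives (A2). Condition (A3) follows from $P[H^2\delta^2;L\delta\leq1]\leq P[H\min(1,H\delta^2)]\to0$. So that theorem is a special case of Theorem \ref{main}.

\medskip
\textit{(b) Lipschitz criteria.} Theorem 5.23 of van der Vaart (1998) assumes $|h_s-h_t|\leq L\|s-t\|$ with $PL^2<\infty$, almost sure differentiability at $\theta_0$, and the expansion of $Pm_t$ in (A2). Here (A1) follows from (\ref{lip}). Condition (A3) and the identity $P\psi=0$ follow by dominated convergence.

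\medskip
\textit{(c) Higher moments.} Suppose that $P|h_s-h_t|^q\leq K\|s-t\|^q$ for some $q>\max(k,2)$. Then the model has a H\"older modulus. Indeed, take $0<\beta<\min(1-k/q,2/q)$. For $\delta=2^{-a}\delta_0$, $a=0,1,\dots$, Kolmogorov's continuity theorem gives
\[
|h_s-h_t|\leq G_\delta(\|s-t\|/\delta)^\beta\quad\text{on }B_\delta,\qquad PG_\delta^q\leq C\delta^q .
\]
Put $L^2=1+\sum_\delta\delta^{-2}\min(G_\delta,G_\delta^{2/\beta})$. The minimum is at most $G_\delta^q$, so $PL^2<\infty$. Also $G_\delta\leq(L\delta)^\beta(1+L\delta)^{2-\beta}$. By (\ref{lip}), $(C_\omega)$ holds with $\omega(s)=\min(1,s^\beta)$.

\section{Necessity of the condition on the modulus}

\begin{theorem}\label{nec}
Let $k\geq2$, $\alpha\geq0$, and let $\omega$ be a modulus which is not $k$-admissible. There is an identifiable family of Lebesgue densities on $[0,1]^{k+1}$, with $\Theta=B_{\delta_0}$ and $\theta_0=0$, which has the following properties.
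\begin{enumerate}
\item[(a)] The model is $\alpha$-regular at $0$ and has modulus $\omega$. In addition, $\frac34\leq p_\theta\leq\frac54$, the map $\theta\mapsto p_\theta(x)$ is infinitely differentiable for every $x$, and $\theta\mapsto g_\theta$ is continuously differentiable in $\mathbb{L}_2(\lambda)$.
\item[(b)] Let $\widehat\theta_n$ maximize $P_nh(\cdot,\theta)$ over $\Theta$, or over any subset which contains the Euclidean ball of radius $n^{-1/3}$ about $0$. Then $\sqrt n\|\widehat\theta_n\|\to\infty$ in probability along a subsequence.
\item[(c)] If $\liminf_jj\,\omega(1/N_j)>0$, the function $L$ in $(C_\omega)$ can be taken equal to $1$.
\end{enumerate}
\end{theorem}

\textit{Proof.} We may assume $\omega\leq1/4$. Put
\[
M_j=N_{2j},\qquad\eps_j=M_j/M_{j+1},\qquad w_j=\omega(1/M_{j+2}).
\]
Then $M_{j+1}\geq M_j^4$, and $\sum_jw_j=\infty$ by monotonicity.

We need smooth $\mathbb{Z}^k$-periodic functions $\varphi_j$ with values in $[0,1]$ such that
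\begin{equation}\label{phi}
\varphi_j=1\text{ on }B_{\eps_j},\qquad\|\nabla\varphi_j\|\leq C/\eps_j,\qquad\int_{[0,1]^k}\big(\varphi_j+\|\nabla\varphi_j\|^2\big)\leq CM_j^{-3}.
\end{equation}
We use the classical functions which show that a point has zero capacity. For $k\geq3$, rescale by $\eps_j$ a fixed bump which equals $1$ on $B_1$ and vanishes outside $B_2$, and extend it periodically. The integral is at most $C\eps_j^{k-2}\leq CM_j^{-3}$. For $k=2$, extend periodically the function $\zeta(\ln|y|/\ln(2\eps_j))$. Here $|y|$ is the Euclidean norm, and $\zeta$ is smooth and nondecreasing, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty]$. The integral is at most $C/\ln(1/(2\eps_j))\leq C2^{-M_j}\leq CM_j^{-3}$. Let $\bar\varphi_j$ be the integral of $\varphi_j$ over $[0,1]^k$.

Write $x=(z,y)\in[0,1]\times[0,1]^k$. Let $v=v(z)$ be a bounded $\mathbb{R}^k$-valued function which vanishes for $z>\frac12$ and satisfies $\int v=0$ and $\int vv^\top=\mathrm{Id}$. Fix $\delta_0$ such that $|\theta^\top v|\leq\frac14$ on $B_{\delta_0}$.

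Choose disjoint finite sets of indices $I_1,I_2,\dots$ with $A_\nu:=\sum_{j\in I_\nu}w_j\geq\nu^3$. Then choose integers $n_\nu$ which increase so quickly that, with $\delta_\nu=\nu/\sqrt{n_\nu}$ for $\nu\geq1$,
\begin{equation}\label{growth}
4\delta_{\nu}\leq\delta_{\nu-1},\qquad n_\nu^{1/3}\delta_\nu\to0,\qquad\sum_\nu\frac{|I_\nu|}{n_\nu}\leq\frac12,\qquad n_\nu\sum_{\mu>\nu}\frac{|I_\mu|}{n_\mu}\to0 .
\end{equation}
Take disjoint intervals $E_j\subset(\frac12,1]$, of length $1/n_\nu$ for $j\in I_\nu$. Let $\chi:\mathbb{R}^k\to[0,1]$ be smooth, supported in $\{1<\|u\|<4\}$, and equal to $1$ on $[2,3]^k$. Define
\[
b_\theta(z,y)=w_j\,\chi(\theta/\delta_\nu)\big[\varphi_j(M_j\theta/\delta_\nu-y)-\bar\varphi_j\big]\qquad\text{for }z\in E_j,\ j\in I_\nu ,
\]
and $b_\theta=0$ elsewhere. The model is
\[
p_\theta=1+\theta^\top v+b_\theta .
\]

(a) The functions $\theta^\top v$ and $b_\theta$ have disjoint supports, have integral zero, and are bounded by $\frac14$. So the $p_\theta$ are densities with the stated bounds. They are smooth in $\theta$ for each $x$, and their restriction to $\{z\leq\frac12\}$ identifies $\theta$.

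The function $b_\theta$ vanishes unless $\theta$ lies in one of the disjoint shells $\delta_\nu<\|\theta\|<4\delta_\nu$. In this shell, (\ref{phi}) gives
\begin{equation}\label{energy}
\int b_\theta^2\,\dd\lambda\leq\frac C{n_\nu}\leq\frac{C\|\theta\|^2}{\nu^2},\qquad\int\|\nabla_\theta b_\theta\|^2\dd\lambda\leq\frac C{n_\nu\delta_\nu^2}\sum_{j\in I_\nu}\frac1{M_j}\leq\frac C{\nu^2}.
\end{equation}
Hence $\theta\mapsto p_\theta$ is continuously differentiable in $\mathbb{L}_2(\lambda)$, with derivative $v$ at $0$. As $\frac34\leq p_\theta\leq\frac54$, the maps $C_\alpha$ and $g_\theta$ are continuously differentiable too. The model is $\alpha$-regular with $\ell=(1+\alpha)v$.

Put $L=\max\{1,(\delta_\nu M_j)^{-1}\}$ for $z\in E_j$, $j\in I_\nu$, and $L=1$ elsewhere. Then
\[
PL^2\leq1+\sum_\nu\sum_{j\in I_\nu}\nu^{-2}M_j^{-2}<\infty .
\]
For $z\in E_j$, use (\ref{phi}), then (\ref{conc}) with $a=1/M_{j+2}$ and the inequality $M_{j+2}\geq M_jM_{j+1}$. We get
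\[
|b_s-b_t|\leq Cw_j\min\big(1,M_{j+1}\|s-t\|/\delta_\nu\big)\leq C\omega(L\|s-t\|).
\]
Finally, $|h_s-h_t|\leq C(|b_s-b_t|+\|s-t\|)$, and $\|s-t\|\leq C\omega(\|s-t\|)$ on $\Theta$. So $(C_\omega)$ holds.

(b) Take $n=n_\nu$ and put $\Lambda(\theta)=nP_n(h_\theta-h_0)$. Let $\Lambda^\circ$ and $C_\alpha^\circ$ be the analogues of $\Lambda$ and $C_\alpha$ for the densities $1+\theta^\top v$. The criterion of that model has bounded second derivatives and a centered gradient at $0$. Therefore
\[
\sup_{B_{4\delta_\nu}}|\Lambda^\circ|=O_P(\sqrt n\,\delta_\nu+n\delta_\nu^2)=O_P(\nu^2).
\]
Since $\int b_\theta\dd\lambda=0$, (\ref{energy}) gives $|C_\alpha-C_\alpha^\circ|\leq C/n$ on $B_{4\delta_\nu}$. Hence, uniformly on this cube,
\begin{equation}\label{split}
\Lambda(\theta)=\frac1{C_\alpha^\circ(\theta)}\sum_{i=1}^nH\big(b_\theta(X_i)\big)+O_P(\nu^2),
\end{equation}
where $H(b)=(1+b)^\alpha-1$ for $\alpha>0$ and $H(b)=\ln(1+b)$ for $\alpha=0$.

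By the last condition in (\ref{growth}), with probability tending to one no observation has its coordinate $z$ in an interval $E_j$ with $j\in I_\mu$, $\mu>\nu$. On this event the sum in (\ref{split}) vanishes for all $\theta\in B_{\delta_\nu}$. Thus
\begin{equation}\label{inner}
\sup_{B_{\delta_\nu}}\Lambda=O_P(\nu^2).
\end{equation}

We now find a point at which $\Lambda$ is much larger. Let $I'$ be the set of $j\in I_\nu$ such that some observation has $z\in E_j$. The events $\{j\in I'\}$ have probability at least $1-e^{-1}$. They are negatively correlated, since $(1-2/n)^n\leq(1-1/n)^{2n}$. The variance of $\sum_{j\in I'}w_j$ is therefore at most $A_\nu$. By Chebyshev's inequality, this sum is at least $A_\nu/2$ with probability tending to one.

For each $j\in I'$ select one observation with $z\in E_j$, and let $y_j$ be its second component. Every closed cube of side at least $1/M_j$, with edges parallel to the axes, contains a point of the lattice $(y_j+\mathbb{Z}^k)/M_j$. Within distance $1/M_{j+1}$ of this point we have $\varphi_j(M_ju-y_j)=1$. So the cube contains a subcube of side $1/M_{j+1}$ on which this identity holds. Start from $[2,3]^k$ and go through $I'$ in increasing order. We obtain $u^*\in[2,3]^k$ such that
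\[
\varphi_j(M_ju^*-y_j)=1\qquad\text{for all }j\in I' .
\]

The derivative of $H$ lies between two positive constants on $[-\frac14,\frac14]$. Hence $H(w_j(\varphi-\bar\varphi_j))\geq cw_j\varphi-C\bar\varphi_j$ for $0\leq\varphi\leq1$. Each $E_j$, $j\in I_\nu$, receives one observation on average, and $\sum_j\bar\varphi_j<\infty$. The terms $C\bar\varphi_j$ therefore add up to $O_P(1)$. By (\ref{split}), with probability tending to one,
\[
\Lambda(\delta_\nu u^*)\geq c\nu^3-O_P(\nu^2).
\]
For large $\nu$, the point $\delta_\nu u^*$ belongs to the ball of radius $n^{-1/3}$. Comparison with (\ref{inner}) shows that $\Pr(\widehat\theta_n\in B_{\delta_\nu})\to0$, that is, $\Pr(\sqrt n\|\widehat\theta_n\|>\nu)\to1$.

(c) In this case $w_j\geq c/j$ for $j\geq1$. Take $I_\nu=\{j_\nu,\dots,j_\nu^2\}$ and $n_\nu=M_{j_\nu}^2$. If $j_\nu$ increases quickly enough, then $A_\nu\geq\nu^3$ and (\ref{growth}) holds. Moreover $\delta_\nu M_j\geq1$ for $j\in I_\nu$, so $L=1$. \hfill$\square$

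\medskip
Theorems \ref{reg} and \ref{nec} together give the equivalence announced in the Introduction. Part (c) covers the borderline orders $1/\ln\ln(1/s)$ for $k\geq3$ and $1/\log^*(1/s)$ for $k=2$. These moduli therefore fail even when they hold uniformly in $x$. The necessity concerns maximizers over a neighborhood of $\theta_0$. It does not exclude a well behaved local maximum with a lower value of the criterion.

\section{$\min\Ra$-estimators in location and regression models}

In this section $\alpha>0$, $f$ is a Lebesgue density, and $g=f^{(1+\alpha)/2}$. Derivatives of $g$ are weak derivatives.

\medskip
\textit{(a) Location models.} Let $p_\theta(x)=f(x-\theta)$ on $\mathbb{R}^k$, with $g$ and $\nabla g$ square integrable. If $k=1$, take the continuous version of $f$. If $k\geq2$, assume that $|f^\alpha(x)-f^\alpha(y)|\leq\omega(\|x-y\|)$ for a $k$-admissible $\omega$. In both cases $f^\alpha$ is uniformly continuous, so $f$ is bounded and vanishes at infinity. Condition $(C_\omega)$ holds, with a constant modulus when $k=1$.

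The translates of $g$ are continuously differentiable in $\mathbb{L}_2$, and $\nabla g=0$ almost everywhere on $\{g=0\}$. The matrix $J$ is nonsingular, because a nonzero square integrable function cannot be constant along a direction. So Theorem \ref{reg} applies.

The function $h$ is bounded and extends continuously by $0$ to $\theta=\infty$. By H\"older's inequality, $\theta_0$ is the only maximizer of $Ph(\cdot,\theta)$. The uniform strong law on the compactified parameter space shows that the global maximizer is strongly consistent. Hence it satisfies all the conclusions of Theorem \ref{main}, with asymptotic covariance matrix
\[
\Big(\int\nabla g\nabla g^\top\Big)^{-1}\Big(\int f^\alpha\,\nabla g\nabla g^\top\Big)\Big(\int\nabla g\nabla g^\top\Big)^{-1}\frac{(1+\alpha)^2}{4}.
\]

This covers every H\"older continuous density with finite Fisher information, in every dimension. An example is
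\[
f(x)\propto\exp\Big(-\tfrac12|x|^2-\sum_{j\geq1}2^{-j}|\sin(x_1-z_j)|^a\Big),\qquad\tfrac12<a<1,
\]
where the $z_j$ are distinct and dense in $(0,\pi)$. This density has cusps on a dense set of hyperplanes, so $h(x,\cdot)$ is not Lipschitz near $\theta_0$ for any $x$. For $k=1$, the result also covers the shifted gamma model with shape greater than $1+1/(1+\alpha)$. Its support depends on $\theta$, and its Fisher information is infinite when the shape is at most $2$.

\medskip
\textit{(b) Linear regression.} Let $Y=\beta^\top X+\sigma U$ and $\theta=(\beta,\sigma)$, where $U$ is independent of $X$ and has density $f$. Take for $\lambda$ the product of the law of $X$ and Lebesgue measure. Up to a constant factor,
\[
h\big((x,y),\theta\big)=\sigma^{-\gamma}f^\alpha(u_\theta),\qquad u_\theta=(y-\beta^\top x)/\sigma .
\]
For normal errors this is the criterion of Section 4 of Broniatowski, Toma and Vajda (2011). Assume only that $X$ and $U$ have finite second moments, that $EXX^\top$ is nonsingular, and that $g$, $g'$ and $ug'(u)$ are square integrable.

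The continuous version of $g$ is bounded and H\"older continuous of order $\frac12$. So $f^\alpha=g^{2\gamma}$ is bounded and H\"older continuous. Near $\theta_0$, the map $\theta\mapsto u_\theta$ is Lipschitz with coefficient $CL$, where $L=1+\|x\|+|u_{\theta_0}|$ is square integrable. Hence the model has a H\"older modulus.

The map $\theta\mapsto\sigma^{-1/2}g(u_\theta)$ is continuously differentiable in $\mathbb{L}_2(\lambda)$, with derivative
\[
-\sigma^{-3/2}\Big(x\,g'(u_\theta),\ \tfrac12g(u_\theta)+u_\theta g'(u_\theta)\Big).
\]
This derivative vanishes almost everywhere on $\{g(u_\theta)=0\}$. The functions $g'$ and $\frac12g+ug'$ are linearly independent, since an equation $(u-u_0)g'=-g/2$ has no nonzero square integrable solution. As $EXX^\top$ is nonsingular, so is $J$. By Theorem \ref{reg}, the maximizer $(\widehat\beta,\widehat\sigma)$ over a fixed small neighborhood of $\theta_0$ satisfies Theorem \ref{main}. A restriction of the parameter set is needed here, because the criterion is unbounded as $\sigma\downarrow0$.

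\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bennett, G. (1962). Probability inequalities for the sum of independent random variables. \textit{J. Amer. Statist. Assoc.} 57, 33--45.

Birg\'e, L. and Massart, P. (1998). Minimum contrast estimators on sieves: exponential bounds and rates of convergence. \textit{Bernoulli} 4, 329--375.

Broniatowski, M., Toma, A. and Vajda, I. (2011). Decomposable pseudodistances and applications in statistical estimation. arXiv:1104.1541.

Castilla, E., Jaenada, M. and Pardo, L. (2022). Estimation and testing on independent not identically distributed observations based on R\'enyi's pseudodistances. \textit{IEEE Trans. Inform. Theory} 68. arXiv:2102.12282.

Etemadi, N. (1985). On some classical results in probability theory. \textit{Sankhy\=a Ser. A} 47, 215--221.

Fujisawa, H. and Eguchi, S. (2008). Robust parameter estimation with a small bias against heavy contamination. \textit{J. Multivariate Anal.} 99, 2053--2081.

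Ibragimov, I. A. and Has'minskii, R. Z. (1981). \textit{Statistical Estimation: Asymptotic Theory}. Springer.

Jones, M. C., Hjort, N. L., Harris, I. R. and Basu, A. (2001). A comparison of related density-based minimum divergence estimators. \textit{Biometrika} 88, 865--873.

Ju\'arez, S. F. and Schucany, W. R. (2006). A note on the asymptotic distribution of the minimum density power divergence estimator. \textit{IMS Lecture Notes Monogr. Ser.} 49, 334--339.

Kumar, M. A. and Sundaresan, R. (2015). Minimization problems based on relative $\alpha$-entropy I: forward projection. \textit{IEEE Trans. Inform. Theory} 61, 5063--5080.

Le Cam, L. (1970). On the assumptions used to prove asymptotic normality of maximum likelihood estimates. \textit{Ann. Math. Statist.} 41, 802--828.

Ossiander, M. (1987). A central limit theorem under metric entropy with $L_2$ bracketing. \textit{Ann. Probab.} 15, 897--919.

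Pollard, D. (1985). New ways to prove central limit theorems. \textit{Econometric Theory} 1, 295--313.

van der Vaart, A. W. (1998). \textit{Asymptotic Statistics}. Cambridge University Press.

Windham, M. P. (1995). Robustifying model fitting. \textit{J. Roy. Statist. Soc. Ser. B} 57, 599--609.

\endgroup
\end{document}
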